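# Controlling a flexible tree formation without twin branches through the bias of one agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar team of $n\ge3$ agents that regulates only the $n-1$ distances of a tree has no definite shape. We let one leaf add to its control the unit vector towards its neighbor, rotated and scaled by a prerecorded signal. The other agents are unchanged. We prove that arbitrarily small signals can approximate every smooth, length-preserving centralized law that is invariant under rigid motions, if and only if no agent carries two identical branches. The approximation holds in slowed time, on any finite horizon, and from all initial shapes at once. Under the same condition, a periodic signal creates an exponentially stable, almost globally attractive oscillation arbitrarily close to any prescribed shape, and this survives sufficiently small range errors. With exact sensors, a vanishing signal brings almost every initial condition to rest at the exact shape. Neither communication nor a common frame is used. The signals are designed offline, and we give no bound on the time they need.

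*Keywords:* Formation control, Flexible formations, Sensor bias, Open-loop control.

## 1. Introduction

Distance-based formation control lets each agent work in its own frame of coordinates, but it needs at least $2n-3$ links to fix a generic planar shape (Anderson et al., 2008; Krick et al., 2009). Position-based control needs only the $n-1$ links of a tree, at the price of a common frame. On a tree, the distance-based gradient law removes the distance errors (Dimarogonas and Johansson, 2008) and leaves $n-2$ angles to the initial condition.

Garcia de Marina, Sun, Cao and Anderson (2017a) showed that a bias can act on these angles. In a chain of three agents, a constant range bias in the middle agent makes a collinear state stable, and a rotation matrix in the bias locally stabilizes any triangle. They left open how to obtain arbitrary shapes with more agents. Later work treated polygonal chains (Garcia de Marina et al., 2017b) and a square (Garcia de Marina et al., 2018), locally and with several biased agents.

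Other designs for non-rigid graphs change the law throughout the team. Jing et al. (2018) obtain local stability when suitable gains exist. Zhao et al. (2026) obtain almost global convergence on any tree, using auxiliary states and an exchange of scalars between neighbors.

This paper keeps a single biased agent, a leaf, and lets the gain and rotation angle of its bias depend on time. No agent measures an angle between two links, and each unbiased agent knows only the desired lengths of its own links. We show that this leaf can nevertheless imitate, in slowed time, a controller that sees the whole shape and moves every agent. The only obstruction is a pair of identical branches hanging from one agent, which we call twins. Chains have no twins, nor do trees with distinct lengths. Without twins, every shape can be stabilized almost globally to any accuracy.

Three lines of work are related.

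- Steering a chain between two given states is classical for trailers (Laumond, 1993) and has been studied for the snake charmer problem (Hausmann and Rodriguez, 2007). Symmetry is a known obstruction to steering a linear network from one node (Rahmani et al., 2009). Here, in contrast, one signal must serve all initial shapes.
- Stabilization by periodic inputs is the subject of vibrational control (Meerkov, 1980). Oscillations that approximate Lie brackets (Liu, 1997) have been used for rigid formations by Suttner and Sun (2018).
- Controlling a whole flow is possible with full state feedback (Agrachev and Caponigro, 2009), or in open loop when the brackets of the control fields are dense among all vector fields (Agrachev and Sarychev, 2020).

Our main task is to prove this density for the two fields that a biased leaf provides. Section 2 presents the model and its slow dynamics. Section 3 proves a rank condition, starting from the collinear steady-state of a dragged tree. Section 4 proves density, and Section 5 gives the main results, with an extension to other agents and higher dimensions. Examples and conclusions are in Sections 6 and 7.

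## 2. Non-rigid formation of $n$ agents

### 2.1 Gradient descent control on a tree

Consider $n\ge3$ agents with positions $p_i\in\mathbb R^2$, linked by a tree. Agent 1 is a leaf and serves as the root, and agent 2 is its neighbor. For $k\ge2$, link $k$ joins agent $k$ to its parent $k^-$ and has desired length $d_k>0$. Define
$$z_k=p_k-p_{k^-},\qquad \hat z_k=\frac{z_k}{\|z_k\|}=(\cos\varphi_k,\sin\varphi_k),\qquad e_k=\|z_k\|-d_k .$$
The gradient law for $V=\frac12\sum_ke_k^2$ is $\dot p=-R^Te$, where $R=\partial e/\partial p$. A *collision* means that some $z_k=0$.

Let $\mathcal M=\{p:e=0\}$. Its quotient by rigid motions, meaning rotations and translations, is the *shape torus* $\mathcal S\cong\mathbb T^{n-2}$. We write $\operatorname{dist}(p,p^*)$ for the distance from $p$ to the set of rigidly moved copies of $p^*$.

A *centralized law* is a smooth vector field on $\mathcal M$ that is invariant under rigid motions. In such a law, the velocity of each agent may depend on the positions of all agents. These fields form a space $\mathcal V$, which we give the $C^\infty$ topology.

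The *branch* $B_k$ consists of link $k$ and all links below it. It hangs from agent $k^-$. Two branches are *isomorphic* if they are isomorphic as rooted trees with lengths. *Twins* are distinct isomorphic branches that hang from the same agent.

### 2.2 A time-varying bias in one agent

Let $W(\theta)$ be the rotation by $\theta$, and write $v^\perp=W(\pi/2)v$. Agent 1 adds to its control the bias
$$b_1=c(t)W(\theta(t))\hat z_2=\beta_1(t)\hat z_2+\beta_2(t)\hat z_2^\perp .$$
We call the smooth function $\beta=(\beta_1,\beta_2)$ the *signal*. Planar rotations commute, so the bias can be computed in any right-handed local frame. With $b_i=0$ for $i\ge2$, the closed loop is
$$\dot p_i=-\sum_k(e_k+\mu_{ik})\nabla_{p_i}e_k+b_i. \tag{1}$$
The constants $\mu_{ik}$ are unintended range errors. They are zero unless we say otherwise.

**Lemma 1.** There are $\kappa,C,\varepsilon_0>0$ with the following property. If $\|\beta(t)\|,\|\mu\|\le\varepsilon\le\varepsilon_0$, then until a collision occurs
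$$\|e(t)\|\le \mathrm e^{-\kappa t}\|e(0)\|+C\varepsilon .$$
Moreover, almost every initial condition gives a solution that has no collision and exists for all $t\ge0$.

*Proof.* The vector $R^Te$ is the incidence matrix applied to $(e_k\hat z_k)_k$. The incidence matrix of a tree has full column rank, so $RR^T\succeq\kappa I$ uniformly. The estimate follows from $\dot e=-RR^Te+O(\varepsilon)$.

The divergence of (1) is $\sum_k\big(-4+(2d_k+O(\varepsilon))/\|z_k\|\big)\ge-4n$. Fix $T$ and a bounded set of initial conditions. Positions and speeds are then bounded up to time $T$. Let $A_\rho$ consist of those initial conditions that have $\min_k\|z_k\|>\rho$ and collide by time $T$. Each of them spends a time at least proportional to $\rho$ in a bounded part of $\{0<\min_k\|z_k\|<\rho\}$, which has volume $O(\rho^2)$. Liouville's formula and Fubini's theorem give $\operatorname{vol}A_\rho=O(\rho)$. Since $A_\rho$ grows as $\rho\downarrow0$, all these sets are null. ■

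We use slow signals $\beta(t)=\delta U(\delta t)$ and the slow time $\tau=\delta t$. Let $P=I-R^T(RR^T)^{-1}R$, which on $\mathcal M$ is the orthogonal projection onto $T\mathcal M$. The *slow system* on $\mathcal M$ is
$$\frac{dp}{d\tau}=U_1X_1+U_2X_2,\qquad X_1=P(\hat z_2,0,\dots,0),\quad X_2=P(\hat z_2^\perp,0,\dots,0). \tag{2}$$
Both fields are analytic and belong to $\mathcal V$. We project any collision-free $p$ to $\mathcal M$ by keeping $p_1$ and the link directions.

**Lemma 2.** Fix a smooth $U$.

(i) Let $\mu=0$ and fix $T$. For $\tau\in[0,T]$, every solution of (1) with $\|e(0)\|\le\delta$ stays within $O(\delta)$ of the solution of (2) that starts at the projection of $p(0)$. The bound is uniform in $p(0)$.

(ii) Let $U$ be 1-periodic, and let $\delta$ and $\|\mu\|/\delta$ be small. Modulo rigid motions, the period map of (1) has a normally attracting invariant graph over $\mathcal S$. On this graph it converges in $C^1$ to the period map of (2) as $(\delta,\mu/\delta)\to0$. Every collision-free solution converges exponentially to a solution that starts on the graph.

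*Proof.* Put $\lambda=e/\delta$ and $\bar b=b/\delta$. Then $\lambda_0=(RR^T)^{-1}R\bar b$ is a smooth function of the shape and $\tau$, and
$$\frac{dp}{d\tau}=P\bar b-R^T(\lambda-\lambda_0)+O(\|\mu\|/\delta),\qquad \delta\frac{d\lambda}{d\tau}=-RR^T(\lambda-\lambda_0)+O(\|\mu\|/\delta).$$
By Lemma 1, $\lambda$ is bounded independently of $\delta$, from the start in (i) and eventually in (ii). The same then holds for $d\lambda_0/d\tau$. Hence $\lambda-\lambda_0$ is $O(\delta+\|\mu\|/\delta)$ plus a transient that decays like $\mathrm e^{-\kappa\tau/\delta}$. Gronwall's inequality gives (i), uniformly because $\mathcal S$ is compact.

In (ii), the graph $\lambda=\lambda_0$ over $\mathcal S\times\mathbb R/\mathbb Z$ is a compact, normally attracting critical manifold without boundary. Such a manifold persists under small perturbations as a $C^2$-close invariant graph, and every solution in a fixed neighborhood converges exponentially to a solution on that graph (Fenichel, 1979; Hirsch et al., 1977). By the estimate above, every collision-free solution enters this neighborhood. ■

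## 3. Dragged branches: from a collinear steady-state to any shape

### 3.1 Converging to a collinear steady-state

In (2), each agent other than the root moves only under forces along its links, and these forces keep the lengths constant. The motion of a branch $B$ is therefore determined by the velocity $v$ of the agent from which it hangs.

Let the top link of $B$ have length $d$, direction $\hat z$ and angle $\varphi$. Let its lower agent have position $r$ and velocity $w$. Call the branches $B^j$ hanging from this agent the *children* of $B$, and let $y$ collect their link angles. The state of $B$ is $x=(\varphi,y)$. The branch exerts the force $-S_Bv$ on its upper agent, where
$$N(y)=I+\sum_jS_{B^j},\qquad S_B=\frac{\hat z\hat z^T}{\hat z^TN^{-1}\hat z},\qquad w=N^{-1}S_Bv. \tag{3}$$
Indeed, by induction $Nw$ is the force transmitted by the top link. It is thus parallel to $\hat z$, and the constraint $\hat z^Tw=\hat z^Tv$ fixes its size. We obtain analytic fields $\dot x=Y_B(v)$, linear in $v$, given by
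$$d\,\dot\varphi=(\hat z^\perp)^T(w-v),\qquad \dot y=F(w):=\big(Y_{B^j}(w)\big)_j. \tag{4}$$
For a family of branches driven by the same $v$ we write $Y(v)$. We write $\tilde Y(v)=(Y(v),v)$ and $\tilde F(w)=(F(w),w)$ when the position of the driving agent is included in the state. Superscripts 1 and 2 on these fields denote the inputs $(1,0)$ and $(0,1)$.

Let $m_B$ be the number of links of $B$. Induction on (3) gives
$$I\preceq N\preceq m_BI,\qquad 0\preceq S_B\preceq m_BI. \tag{5}$$
It also shows, for $v\ne0$, that $Nv=m_Bv$ exactly when all links of the children are parallel to $v$. A collinear branch has $S_B=m_B\hat z\hat z^T$.

**Lemma 3.** Consider a family of branches, put $N=I+\sum_B S_B$, and let $v\neq0$. Each of the fields $Y(v)$ and $Y(N^{-1}v)$ is, for a suitable metric, the negative gradient of
$$h=\sum_km_{B_k}d_k\,v^T\hat z_k ,$$
where $k$ runs over all links of the family. Its zeros are the states collinear with $v$, and they are hyperbolic. The state with all $\hat z_k=-v/\|v\|$ attracts an open set of full measure.

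*Proof.* Let $p_0$ be the position of the driving agent, so that $h=\sum_iv^T(p_i-p_0)$. Under $Y(v)$, the relative positions $p_i-p_0$ move by the tangential projection of $(-v,\dots,-v)$. This is $-\operatorname{grad}h$ for the induced metric.

The field $Y(N^{-1}v)$ describes a constant force $v$ on the driving agent. The positions relative to the centroid $\bar p$ then follow the gradient of $v^T(p_0-\bar p)$, which is a negative multiple of $h$. Finally, $h$ is a Morse function with a single local minimum. ■

In particular, $Y_B^1$ vanishes at $x=0$, and $A_B=DY_B^1(0)$ has positive eigenvalues. By (4), $Y_B^2(0)\ne0$.

### 3.2 The rank condition

A family of fields has *full rank* at a point if its Lie algebra spans the tangent space there. Arbitrarily short maneuvers then reach a neighborhood of the point, by Chow's theorem. For analytic fields, the tangent space of each orbit is the span of the Lie algebra (Nagano, 1966). We need the following consequence.

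**Lemma 4.** Let a Lie algebra of analytic fields on a fiber bundle project to fields of full rank at a base point $x$. Suppose that every field whose projection vanishes at $x$ itself vanishes at a given point $\hat x$ above $x$. Then an invariant local section passes through $\hat x$.

*Proof.* The tangent space to the orbit at $\hat x$ projects isomorphically onto that of the base. So the orbit is locally a graph. ■

Let $\mathfrak L$ be the free Lie algebra on two letters. Substituting $Y^1$ and $Y^2$ turns each $Z\in\mathfrak L$ into a field on any branch or family. Let $\mathfrak h$ be spanned by the brackets that contain the second letter an even number of times.

Reflection in the first axis shows that $Y^1$ is an odd function of the angles and $Y^2$ is an even function. Hence the elements of $\mathfrak h$ are odd and vanish at $0$, while the other brackets are even and have zero Jacobian at $0$. The matrices $DZ(0)$, $Z\in\mathfrak h$, make the tangent space $T_B$ at $0$ an $\mathfrak h$-module. For any family, the span $\mathfrak L(0)$ of the values at $0$ is a submodule of $\bigoplus_BT_B$, since $[Z,Z'](0)=-DZ(0)Z'(0)$ for $Z\in\mathfrak h$.

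**Proposition 1.** For a family of pairwise non-isomorphic branches without twins, the fields $\tilde Y^1,\tilde Y^2$ have full rank everywhere.

*Proof.* We prove four statements for branches without twins, by induction on their maximal height.

- (a) Each branch has full rank everywhere on its torus of angles.
- (b) Each $T_B$ is a simple module.
- (c) If $T_B\cong T_{B'}$, then $B$ and $B'$ are isomorphic.
- (d) A family of pairwise non-isomorphic branches has full rank everywhere on its torus. The only submodules of $\bigoplus_B T_B$ are its partial sums.

For single links, (a)–(c) hold because $\dim T_B=1$ and $A_B=1/d$.

*Step 1: (a)–(c) imply (d).* The claim on submodules holds for any direct sum of pairwise non-isomorphic simple modules. The vector $Y^2(0)$ has a nonzero component in every summand, so $\mathfrak L(0)$ is the whole tangent space. The orbit of $0$ is therefore open, and it contains the product of the basins of $0$ under the fields $-Y_B^1$.

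These basins are open and dense by Lemma 3. Starting anywhere, use (a) to move the first branch into its basin. Move the second into its basin by a maneuver short enough to keep the first in its own, and continue. Thus there is only one orbit, which proves (d).

From now on $B$ has children, and (d) is known for lower heights.

*Step 2: proof of (a).* In the coordinates $(\varphi,y,r)$, the fields $\tilde Y_B(v)$ span the distribution $\mathcal D=\operatorname{span}\{\partial_\varphi,\tilde F(N^{-1}\hat z)\}$. Hence
$$\mathcal D_2:=\mathcal D+[\mathcal D,\mathcal D]=\operatorname{span}\{\partial_\varphi,\tilde F^1,\tilde F^2\}. \tag{6}$$
So (d) for the children gives (a). For later use put $K=[F^1,F^2]$. Its value $K(0)=-DF^1(0)F^2(0)$ has a nonzero component in every $T_{B^j}$.

*Step 3: proof of (b).* Apply Lemma 4 to the Grassmann bundle. It extends any submodule of $T_B$ to a distribution $E$ near $0$ that is invariant under all $Y_B(v)$. Thus $E$ is preserved by the variational equation for any input $v(\cdot)$. We now compute this equation.

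Let $Q(y)$ be the positive definite matrix with $\det Q=1$ and $Q^2$ proportional to $N$. Define $u=(\cos\psi,\sin\psi)$ by $\hat z=Qu/\|Qu\|$. Then $w=\sigma Q^{-1}u$ for a scalar $\sigma$, and $Q^{-1}u^\perp=\|Qu\|\hat z^\perp$. A variation $(\Delta\varphi,\Delta y)$ moves the lower agent by $\Delta r=d\,\Delta\varphi\,\hat z^\perp$. We describe the variation by the coordinates $(\eta,\chi)$ defined by
$$\Delta r=\eta\,Q^{-1}u^\perp,\qquad \chi=\Delta y-F(\Delta r).$$
Since $\Delta\dot r=\Delta w$, we have
$$\dot\chi=DF(w)\chi+[F(\Delta r),F(w)]=DF(w)\chi-\sigma\eta K. \tag{7}$$

Let $G(\Delta y)=Q^{-1}\Delta(Q^2)Q^{-1}$, a symmetric traceless matrix. Varying the identity $(\hat z^\perp)^TQ^2w=0$ gives
$$(u^\perp)^TQ\,\Delta w=\sigma\big(\|Qu\|^3\eta/d-(u^\perp)^TG(\Delta y)u\big).$$
Differentiate $\eta=(u^\perp)^TQ\Delta r$ and substitute $\Delta y=\chi+\eta F(Q^{-1}u^\perp)$. The term in $\dot\psi$ vanishes, and
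$$\dot\eta=\sigma\Big[\big(\|Qu\|^3/d+P_3(u)\big)\eta-(u^\perp)^TG(\chi)u\Big], \tag{8}$$
where $P_3$ is a homogeneous cubic whose coefficients depend on $y$.

An input perpendicular to $\hat z$ has $\sigma=0$. It changes $\varphi$ and fixes $y$, $\eta$ and $\chi$. So in these coordinates $E$ depends only on $y$. Now take $\sigma=1$ and a section $(\eta(y),\chi(y))$ of $E$. By (7) and (8), invariance means that
$$\Big(F(w)\eta-\big(\|Qu\|^3/d+P_3(u)\big)\eta+(u^\perp)^TG(\chi)u,\ \ [F(w),\chi]+\eta K\Big)\in E(y) \tag{9}$$
for all $\psi$ in an interval. Here $w=Q^{-1}u$ is held constant in the bracket.

As a function of $\psi$, the vector in (9) is the sum of a multiple of $\|Qu\|^3$, a constant, second harmonics and odd harmonics. The matrix $Q$ is not scalar near $y=0$, because $N(0)=\operatorname{diag}(m_B,1)$. So $\|Qu\|^2$ has simple complex zeros, and $\|Qu\|^3$ is not a trigonometric polynomial. Each of the four parts therefore lies in $E(y)$. In particular,
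$$(\eta,0),\qquad(0,\eta K),\qquad\big((u^\perp)^TG(\chi)u,\,0\big)\ \in E(y).$$

The first inclusion gives a splitting $E=E'\oplus E''$ along the two coordinates. Then (9) shows that $E''$ is invariant under $F^1$ and $F^2$. By (d), $E''(0)$ is a partial sum of the $T_{B^j}$. There are two cases.

- If $E'(0)\ne0$, then $K(0)\in E''(0)$. All summands occur, so $E(0)=T_B$.
- If $E'(0)=0$, then $G$ vanishes on $E''(0)$. But turning a child rigidly from $0$ changes the off-diagonal entry of $N$ to first order, so $G$ vanishes on no $T_{B^j}$. Hence $E(0)=0$.

*Step 4: proof of (c).* Suppose that $T_B\cong T_{B'}$. The dimensions agree, so $B'$ also has children. For the pair $(B,B')$, the submodule $\mathfrak L(0)$ projects onto both simple summands. It is therefore either their direct sum or the graph of an isomorphism.

Suppose first that it is the direct sum. Put $\omega(Z)=\operatorname{div}Z_B(x)-\operatorname{div}Z_{B'}(x')$. The map $Z\mapsto Z+\omega(Z)\partial_s$, with an extra real variable $s$, preserves brackets. Isomorphic modules have equal traces, so $\omega(Z)(0)=0$ for all $Z$. Lemma 4 gives a function $f$ near $0$ with
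$$Y(v)f=\operatorname{div}Y_B(v)-\operatorname{div}Y_{B'}(v). \tag{10}$$
Its mixed Hessian $J=\partial^2f/\partial x\,\partial x'$ satisfies
$$Y(v)J+DY_B(v)^TJ+J\,DY_{B'}(v)=0 .$$
At $0$ this gives $A_B^TJ+JA_{B'}=0$. Both matrices have positive eigenvalues, so $J(0)=0$. The equation is linear along trajectories, and these reach a neighborhood of $0$. Hence $J\equiv0$ near $0$, and $f=f_1(x)+f_2(x')$.

By (10), $\operatorname{div}Y_B(v)-Y_B(v)f_1$ is then independent of $x$. It is a linear function $\ell(v)$. Evaluate it at $x=(s,\dots,s)$ and $v=(\cos s,\sin s)$, where $Y_B(v)$ vanishes. Rotational symmetry gives $\ell(\cos s,\sin s)=\operatorname{tr}A_B>0$ for all small $s$. No linear function has this property.

So $\mathfrak L(0)$ is a graph, and the orbit of $0$ is locally the graph of a diffeomorphism $\Psi$ that carries $Y_B(v)$ to $Y_{B'}(v)$. Extend $\Psi$ by keeping the position of the upper agent unchanged. The extension preserves $\mathcal D$ and $\mathcal D_2$.

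Since $K\neq0$ near $0$, (6) shows that the multiples of $\partial_\varphi$ are the only sections $Z$ of $\mathcal D$ with $[Z,\mathcal D_2]\subset\mathcal D_2$. This is the characteristic direction familiar from trailer systems (Montgomery and Zhitomirskii, 2001). Along it, the upper agent describes a circle with center $r$ and radius $d$. Hence $r=r'$, $d=d'$ and $\varphi=\varphi'$, and $y'=\Psi_0(y)$ does not depend on $\varphi$. It follows that $w=w'$ along trajectories. Varying $\varphi$, we see that the local diffeomorphism $\Psi_0$ carries $F(w)$ to $F'(w)$ for every $w$.

Suppose that some isomorphism class occurs among the children of only one of $B$ and $B'$. Apply (d) to one representative of each class that occurs in either. A short maneuver from $0$ then moves this child and returns all the other children to $0$. This contradicts the fact that $\Psi_0$ is injective and fixes $0$. So the same classes occur in both branches. Each occurs once, as there are no twins, and (c) follows.

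*Step 5: the position.* At a state collinear with $v$ we have $\tilde Y(v)=(0,v)$. The flows commute with translations and are transitive on the torus. Hence $(0,v)$ is tangent to the orbit at every point, for every $v$. ■

## 4. The laws generated by the biased leaf

In this section the tree has no twins. The whole formation is the branch $B_2$, with $\hat z=\hat z_2$, $\varphi=\varphi_2$ and $r=p_2$. In (2), the velocity $v$ of agent 1 solves $(I+S_{B_2})v=U_1\hat z+U_2\hat z^\perp$. So $X_1,X_2$ span $\mathcal D$, and they have full rank on $\mathcal M$ by Proposition 1.

Write $\partial=\partial_\varphi$, the field that turns agent 1 about agent 2. From (3) and (4),
$$X_2=-\frac{\partial}{d_2},\qquad X_1=H+\frac{\partial\log q}{2d_2}\,\partial,\qquad H=\frac{\tilde F(N^{-1}\hat z)}q,\qquad q=\hat z^T(I+N^{-1})\hat z. \tag{11}$$

We expand in Fourier series in $\varphi$. A function or field has *degree* $j$ if it is $\mathrm e^{ij\varphi}$ times one that is independent of $\varphi$. Write $q=q_0+q_2\mathrm e^{2i\varphi}+\bar q_2\mathrm e^{-2i\varphi}$, so that $q_0>2|q_2|$. Then
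$$q=a|1+\zeta|^2,\qquad a=\tfrac12\Big(q_0+\sqrt{q_0^2-4|q_2|^2}\Big),\qquad \zeta=\xi(y)\,\mathrm e^{2i\varphi},\quad \xi=q_2/a .$$
The function $\zeta$ is analytic on $\mathcal S$ and satisfies $|\zeta|<1$. It is not identically zero, because $n\ge3$.

Write $\tilde F(N^{-1}\hat z)=\Gamma+\bar\Gamma$ with $\Gamma$ of degree 1, and put $H_1=(\Gamma-\zeta\bar\Gamma)/\big(a(1-|\zeta|^2)\big)$. This field has degree 1, and direct substitution gives
$$H=\frac{H_1}{1+\zeta}+\frac{\bar H_1}{1+\bar\zeta},\qquad \partial\log q=\frac{2i\zeta}{1+\zeta}-\frac{2i\bar\zeta}{1+\bar\zeta}. \tag{12}$$

The function $\zeta$ measures how anisotropically the rest of the formation resists the leaf. We first show that it determines the shape, in the sense of observability (Hermann and Krener, 1977). Let $\mathcal G$ consist of $\zeta$, $\bar\zeta$ and their iterated derivatives along $H_1$ and $\bar H_1$.

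**Lemma 5.** Finitely many functions of $\mathcal G$ give an embedding of $\mathcal S$.

*Proof.* Identify $\mathcal S$ with the torus of the angles $y$ by setting $\varphi=0$. Let $H^s$ be the $y$-component of $H$ at $\varphi=s$. These fields have full rank by Proposition 1. By Lemma 3, $0$ is a sink of $H^\pi$ with a dense basin.

Write $y\sim y'$ if all functions of $\mathcal G$ agree at $y$ and $y'$. By (12), the iterated derivatives of such a function along $H^s$ are smooth functions of finitely many elements of $\mathcal G$. Trajectories are analytic in time. Hence the flows of the $H^s$ preserve $\sim$, and they preserve the common kernel of the differentials of $\mathcal G$.

The value $\xi(y)$ determines $I+N^{-1}$ up to a factor. At $y=0$ this matrix is $\operatorname{diag}(1+\frac1{n-1},2)$, which attains both bounds that follow from (5). So $\xi(y)=\xi(0)$ forces $N(y)=N(0)$. This holds only at the finitely many states that are collinear with the first axis. Choose a closed ball $\mathcal B$ about $0$ that contains no other such state. On its boundary, $|\xi-\xi(0)|\ge\alpha$ for some $\alpha>0$.

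Suppose that $y\sim0$ and $y\ne0$. Then $y\notin\mathcal B$. Apply to both points a short maneuver that takes $y$ into the basin of $0$ while keeping it outside $\mathcal B$, and then follow $H^\pi$. If the maneuver is short enough, the trajectory of $0$ satisfies $|\xi-\xi(0)|<\alpha$ forever. The trajectory of $y$ must cross the boundary of $\mathcal B$, a contradiction. The class of $0$ is thus a single point, and by transitivity so is every class.

Transitivity also shows that the common kernel has constant dimension. By the constant rank theorem, each class contains a submanifold of that dimension, which must therefore be zero. So $\mathcal G$ separates points and tangent vectors. Compactness gives a finite subfamily that does the same. ■

Let $L$ be the Lie algebra generated by $X_1$ and $X_2$, and let $\bar L$ be its closure in $\mathcal V$.

**Lemma 6.** The flows of $X_1$ and $X_2$ preserve $\bar L$.

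*Proof.* Let $Z\in L$, and let $\ell$ be a continuous linear functional that vanishes on $L$. The fields are analytic and $\mathcal S$ is compact, so $s\mapsto\ell\big((\mathrm e^{sX_i})_*Z\big)$ is analytic. Its derivatives at $0$ are values of $\ell$ on $L$, so it vanishes identically. The claim follows from the Hahn–Banach theorem and continuity. ■

**Proposition 2.** If the tree has no twins, then $\bar L=\mathcal V$.

The idea is to find functions by which the fields in $\bar L$ may be multiplied. This strategy and the form of identity (14) below come from Andersén–Lempert theory (see Kaliman and Kutzschebauch, 2008).

*Proof.* We complexify $\bar L$. By Lemma 6 it is invariant under shifts of $\varphi$, so it contains the Fourier components of its elements. Expanding (12) in geometric series, we obtain from $X_1$ and $X_2$ that
$$\zeta^k\partial,\quad\bar\zeta^k\partial,\quad\zeta^kH_1\ \in\bar L\qquad(k\ge0). \tag{13}$$

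*Step 1: an algebra of multipliers.* Within $C^\infty(\mathcal S,\mathbb C)$ define
$$\mathcal F=\{f:f\partial\in\bar L\},\qquad \mathcal A=\{f:f\mathcal F\subset\mathcal F\}.$$
Both are closed and stable under conjugation. The set $\mathcal A$ is a unital algebra, and $\mathcal A\subset\mathcal F$ because $1\in\mathcal F$. If $f,g\in\mathcal F$ have degrees $j\ne k$, then $fg\in\mathcal F$, since $[f\partial,g\partial]=i(k-j)fg\,\partial$.

If moreover $j>0>k$, then $fg\in\mathcal A$. To see this, take $h\in\mathcal F$ of degree $l\ge0$. If $l\neq j-k$, the product rule just proved applies to $gh$ and then to $f(gh)$. If $l=j-k$, it applies to $fh$ and then to $g(fh)$. The case $l<0$ is symmetric, and a general $h$ is the sum of its Fourier series. In particular, $\rho=|\zeta|^2$ lies in $\mathcal A$.

Let $\mathcal O$ be the algebra of smooth $f$ such that $\rho^lf\in\mathcal A$ for some $l\ge0$. It contains every $f\in\mathcal F$ that has a degree $j$. Indeed, for $l>|j|$ we have $\rho^lf=(\zeta^lf)\,\bar\zeta^l\in\mathcal A$.

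*Step 2: differentiation along $H_1$.* For $f\in\mathcal A$, the following fields belong to $\bar L$ by (13):
$$[f\partial,\zeta H_1]-[f\zeta\partial,H_1]=2if\zeta H_1+f\,H_1(\zeta)\,\partial, \tag{14}$$
$$[f\zeta\partial,H_1]=if\zeta H_1-H_1(f\zeta)\,\partial. \tag{15}$$
Taking $f=1$ in (15) gives $H_1(\zeta)\in\mathcal F$. Hence $fH_1(\zeta)\in\mathcal F$ for every $f\in\mathcal A$. Then (14) and (15) give, in this order,
$$f\zeta H_1\in\bar L,\qquad \zeta H_1(f)\in\mathcal F\qquad(f\in\mathcal A). \tag{16}$$

If $f\in\mathcal A$ has a degree, then $\zeta H_1(f)\in\mathcal O$ by Step 1. Multiplying by $\bar\zeta\in\mathcal O$ and cancelling $\rho$ gives $H_1(f)\in\mathcal O$. Now let $g\in\mathcal O$ have a degree, with $\rho^lg\in\mathcal A$. The identity
$$\rho^lH_1(g)=H_1(\rho^lg)-gH_1(\rho^l)$$
shows that $H_1(g)\in\mathcal O$. By conjugation the same holds for $\bar H_1(g)$. Hence $\mathcal G\subset\mathcal O$.

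*Step 3: localization.* By Lemma 5, $\mathcal A$ contains $\rho$ and the components of $\rho^lg$, for some embedding $g$ of $\mathcal S$ and some $l$. Any smooth $f$ with compact support in $\Omega=\{\rho>0\}$ is a smooth function of $(\rho,\rho^lg)$. Polynomial approximation in $C^\infty$ therefore gives $f\in\mathcal A$.

By (11), (12) and (16), $fX_1$ and $fX_2$ lie in $\bar L$ for all such $f$. The identity $f[X_i,Z]=[X_i,fZ]-(X_if)Z$ extends this by induction to $fZ$ for all $Z\in L$. Since $L$ has full rank, $\bar L$ contains every element of $\mathcal V$ with compact support in $\Omega$.

The images of $\Omega$ under compositions of the flows of $X_1$ and $X_2$ cover $\mathcal S$. Lemma 6 and a partition of unity finish the proof. ■

## 5. Arbitrary flexible shapes

The passage from brackets to inputs is standard (Liu, 1997; Agrachev and Sarychev, 2020). We include the version that we need.

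**Lemma 7.** Let $Z\in\bar L$ and $T,\varepsilon>0$. There is a smooth $U$ on $[0,T]$, vanishing near the endpoints, such that the flow of (2) is $\varepsilon$-close in $C^1$ to $\mathrm e^{\tau Z}$ for all $\tau\in[0,T]$.

*Proof.* Consider the fields all of whose real multiples have this property. They include $X_1$ and $X_2$, and they form a closed set by continuous dependence. If $Z,Z'$ are two of them, then in $C^2$
$$\mathrm e^{hZ'}\circ\mathrm e^{hZ}=\mathrm e^{h(Z+Z')}+O(h^2),$$
$$\mathrm e^{-\sqrt hZ'}\circ\mathrm e^{-\sqrt hZ}\circ\mathrm e^{\sqrt hZ'}\circ\mathrm e^{\sqrt hZ}=\mathrm e^{h[Z,Z']}+O(h^{3/2}).$$
Iterate either formula $T/h$ times and approximate each factor closely enough. System (2) has no drift, so each step can be rescaled to last a time $h$. Within a step the flow changes by $O(\sqrt h)$ in $C^1$. Letting $h\to0$ shows that the set is a Lie algebra. ■

We can now state the main result.

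**Theorem 1.** For system (1) with $n\ge3$ and $\mu=0$, the following are equivalent.

(i) The tree has no twins.

(ii) For every centralized law $Z\in\mathcal V$ and all $T,\varepsilon>0$, there are $\delta>0$ and a smooth signal with $\|\beta\|<\varepsilon$ such that every solution with $p(0)\in\mathcal M$ satisfies
$$\|p(t)-\mathrm e^{\delta tZ}p(0)\|<\varepsilon\qquad(0\le t\le T/\delta).$$

*Proof.* Proposition 2, Lemma 7 and Lemma 2(i) show that (i) implies (ii).

If $B_j$ and $B_k$ are twins, exchanging them is a symmetry of (1) for every signal. So if they coincide initially, they coincide forever. The law that increases $\varphi_j$ and fixes $p_1$ and all other link angles belongs to $\mathcal V$, and it separates them. Thus (ii) fails. ■

To control a shape, fix $p^*\in\mathcal M$ and use the coordinates
$$\alpha_k=(\varphi_k-\varphi_2)-(\varphi_k^*-\varphi_2^*),\qquad k\ge3,$$
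on $\mathcal S$. We imitate the centralized laws
$$\dot p_1=\dot p_2=0,\qquad \dot\alpha_k=-g_k(\alpha_k). \tag{17}$$
Here $g_k$ is smooth and $2\pi$-periodic, with $g_k'(0)>0$. It has exactly two zeros on the circle, both simple, at $0$ and at some $s_k\in(\pi/2,3\pi/2)$.

**Theorem 2.** Suppose that the tree has no twins, and let $p^*\in\mathcal M$ and $\varepsilon>0$. There are a smooth periodic signal with $\|\beta\|<\varepsilon$ and a number $\mu_0>0$ with the following property. Whenever $\|\mu\|\le\mu_0$, system (1) has, modulo rigid motions, a periodic solution that

- satisfies $\operatorname{dist}(p(t),p^*)<\varepsilon$ for all $t$,
- is locally exponentially stable, and
- attracts an open set of initial conditions of full measure in $\mathbb R^{2n}$.

Conversely, suppose that the tree has twins, that $\mu=0$, and that the points $p_i^*$ are distinct. Then for small $\varepsilon$, no signal achieves $\limsup_{t\to\infty}\operatorname{dist}(p(t),p^*)\le\varepsilon$ from almost every initial condition.

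*Proof.* Let $Z$ be (17) with $g_k=\sin$. On $\mathcal S$ it is the negative gradient of the Morse function $\sum_k(1-\cos\alpha_k)$. The nonwandering set of $\mathrm e^Z$ thus consists of finitely many hyperbolic fixed points without cycles, and $\alpha=0$ is the only sink. By the $\Omega$-stability theorem (Smale, 1970), the nonwandering set of any sufficiently $C^1$-close diffeomorphism consists of the continuations of these points. Every orbit of such a map converges to one of them.

Take $U$ from Proposition 2 and Lemma 7, with $T=1$ and a sufficiently small tolerance, and extend it periodically. Then take $\delta$ and $\mu_0/\delta$ small. By Lemma 2(ii), every collision-free solution converges to one of finitely many hyperbolic periodic solutions, exactly one of which is stable. The stable sets of the others are countable unions of submanifolds of positive codimension. Collisions affect only a null set, by Lemma 1.

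The stable solution starts near $\alpha=0$, follows $\mathrm e^{\tau Z}$ closely during one period, and has $e=O(\delta)$. So it stays within $\varepsilon$ of the target.

For the converse, let $\Pi$ exchange two twins. It preserves Lebesgue measure and maps solutions to solutions. If the bound held almost everywhere, some solution $p$ and its image $\Pi p$ would both satisfy it. This gives $\operatorname{dist}(\Pi p^*,p^*)\le2\varepsilon$. But $\Pi$ fixes agents 1 and 2 and $\Pi p^*\ne p^*$, so this distance is positive. ■

A signal that dies out removes the residual oscillation.

**Theorem 3.** Suppose that the tree has no twins and $\mu=0$. For every $p^*\in\mathcal M$ and $\varepsilon>0$ there is a smooth signal, with $\|\beta\|<\varepsilon$ and $\beta(t)\to0$, such that for almost every initial condition $p(t)$ converges to a stationary, rigidly moved copy of $p^*$.

*Proof.* Draw $p(0)$ from a nondegenerate Gaussian distribution. We construct a deterministic signal in stages $j=1,2,\dots$.

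Suppose that the signal has been defined up to the start of stage $j$. If it were zero from then on, almost every solution would converge to some $p^\infty\in\mathcal M$, by Lemma 1. Choose each $s_k$ so that it is not an atom of the distribution of $\alpha_k(p^\infty)$, and let $Z$ be a corresponding law (17). The shape of $p^\infty$ then lies almost surely in the basin $\{\alpha_k\ne s_k\text{ for all }k\}$.

Choose a compact subset $\mathcal K$ of this basin whose interior contains that shape with probability greater than $1-2^{-j}$. Choose $T$ so that $\mathrm e^{TZ}$ maps $\mathcal K$ into $\{\|\alpha\|<2^{-j}\}$. Proposition 2 and Lemmas 7 and 2(i) provide $U$ and $\delta$ such that every solution starting with $\|e\|\le\delta$ follows the flow of $Z$ within $2^{-j}$ for $\tau\in[0,T]$. We can also require $\delta\|U\|<2^{-j}\min(\varepsilon,\varepsilon_0)$.

Stage $j$ has two parts. First, keep $\beta=0$ for at least one unit of time, and long enough that the event
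$$\mathcal E_j=\{\|e\|\le\delta\text{ and the shape lies in }\mathcal K\}$$
has probability greater than $1-2^{-j}$ at the end of the wait. Second, play the slowed input $U$.

By the Borel–Cantelli lemma, almost surely $\mathcal E_j$ holds for all large $j$. For such $j$, stage $j$ starts with $\alpha$ and $e$ of size $O(2^{-j})$. The wait moves $p$ by $O(2^{-j})$, since $\|\dot p\|=O(\|e\|)$ and $e$ decays exponentially. So does the second part, since (17) fixes $p_1,p_2$ and does not increase a small $|\alpha_k|$. These bounds are summable. Hence $p(t)$ converges, and its limit has $\alpha=0$ and $e=0$. ■

*Remark 1.* On a connected sensing graph one may use any spanning tree. A generic target has distinct link lengths, and hence no twins. Any other target can be made generic by an arbitrarily small change, so Theorem 2 reaches it to any accuracy after a small change of the $d_k$.

*Remark 2.* Constant range errors, however small, can make the desired shape of a flexible formation unstable (Garcia de Marina et al., 2018). By Theorem 2, the signal of one agent protects the shape against sufficiently small errors of all agents.

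Stabilization needs less than density. It extends to any agent and any dimension, provided that the biased agent has a non-rotating frame of its own.

**Theorem 4.** Let the agents move in $\mathbb R^\nu$ with $\nu\ge2$. Take any agent as the root, and suppose that the rooted tree has no twins. Let the bias of the root be a prerecorded vector $\beta(t)\in\mathbb R^\nu$, and express $\beta$ and $p^*$ in a fixed frame of the root. Then the first part of Theorem 2 holds on $\mathbb R^{\nu n}$, with translations in place of rigid motions.

*Proof.* Modulo translations, the slow system lives on $(S^{\nu-1})^{n-1}$. Its fields are $X(v)=Y(N^{-1}v)$, where $N=I+\sum_BS_B$ and the sum is over the branches hanging from the root. Lemmas 1–3, 6 and 7 hold with the same proofs. In Lemma 1, the positive term of the divergence becomes $2(\nu-1)d_k/\|z_k\|$ and the volume becomes $O(\rho^\nu)$.

For any family as in Proposition 1, let $x_0$ be the state in which all links point along the first basis vector $v_1$. The configurations in a plane containing $v_1$ are invariant under inputs in that plane, and the tangent spaces of these tori span the tangent space at $x_0$. So Proposition 1 gives full rank at $x_0$. Equation (6) holds with the tangent fields of the top sphere in place of $\partial_\varphi$ and with all the fields $\tilde F(w)$. Together with the basin argument of Step 1, it gives full rank everywhere, by induction on the height.

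The fields $X(v)$ span the same distribution as the $Y(v)$. Hence some composition $g$ of their flows takes $x_0$ to the target. By Lemma 6, $Z=g_*X(-v_1)$ lies in the closure of their Lie algebra. By Lemma 3, $Z$ is the negative gradient of a Morse function whose only local minimum is the target. The proof of Theorem 2 applies to this $Z$. ■

## 6. Examples

*Three agents.* Put $\gamma=\varphi_2-\varphi_3$. Then $q(\gamma)=2-\frac12\cos^2\gamma$ and $\zeta=-(7-4\sqrt3)\,\mathrm e^{2i\gamma}$. The slow system is
$$\frac{d\gamma}{d\tau}=U_1\frac{\sin\gamma}{q(\gamma)}\Big(\frac1{d_3}+\frac{\cos\gamma}{2d_2}\Big)-\frac{U_2}{d_2}.$$
Let the leaf turn its link by $-\gamma^*$, apply $U_1=-1$ for a time $h$, turn by $\pi$, apply $U_1=1$ for a time $h$, and undo both turns. The angle changes by
$$-\frac{2h\sin(\gamma-\gamma^*)}{d_3\,q(\gamma-\gamma^*)}+O(h^2).$$
This fixed cycle acts as negative feedback on an angle that the leaf cannot see. The signals of Theorem 2 obtain such feedback for every tree without twins, and they avoid the large turns.

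*Four agents.* Let agent 2 carry two further leaves, 3 and 4. Statement (ii) of Theorem 1 holds exactly when $d_3\ne d_4$.

*Five agents.* Let agent 2 carry a leaf at distance 6 and a chain with successive lengths 4 and 3. The matrices $A_B$ of these two branches have spectra $\{1/6\}$ and $\{1/6,1\}$. Their joint linearization at the collinear state has one effective input and a repeated eigenvalue, so it is uncontrollable. The branches are not twins, and Theorems 1–3 still apply. Thus a linear test cannot replace Proposition 1.

## 7. Conclusions

On a planar tree, the rotation-matrix bias of one leaf can approximate any centralized law, in slowed time and from all initial shapes at once, exactly when the tree has no twins. Such a formation can be stabilized almost globally, arbitrarily close to any shape, with $n-1$ links, local frames and no communication.

These are existence results. The signal depends on the whole tree and its lengths, we have no estimate of its period or of the convergence rate, and collisions between non-neighboring agents are not excluded. Quantitative designs, graphs with cycles, and biases without the rotation matrix are not treated here.

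## References

Agrachev, A.A. and Caponigro, M. (2009). Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26, 2503–2509.

Agrachev, A.A. and Sarychev, A. (2020). Control in the spaces of ensembles of points. *SIAM J. Control Optim.*, 58, 1579–1596.

Anderson, B.D.O., Yu, C., Fidan, B., and Hendrickx, J. (2008). Rigid graph control architectures for autonomous formations. *IEEE Control Systems Magazine*, 28, 48–63.

Dimarogonas, D.V. and Johansson, K.H. (2008). On the stability of distance-based formation control. *47th IEEE Conference on Decision and Control*, 1200–1205.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 53–98.

Garcia de Marina, H., Sun, Z., Cao, M., and Anderson, B.D.O. (2017a). Controlling a triangular flexible formation of autonomous agents. *IFAC-PapersOnLine*, 50(1), 594–600.

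Garcia de Marina, H., Jayawardhana, B., and Cao, M. (2017b). Distributed algorithm for controlling scale-free polygonal formations. *IFAC-PapersOnLine*, 50(1), 1760–1765.

Garcia de Marina, H., Sun, Z., and Mou, S. (2018). On the stability and applications of distance-based flexible formations. arXiv:1808.04594.

Hausmann, J.-C. and Rodriguez, E. (2007). Holonomy orbits of the snake charmer algorithm. *Banach Center Publications*, 76, 207–219.

Hermann, R. and Krener, A.J. (1977). Nonlinear controllability and observability. *IEEE Trans. Automatic Control*, 22, 728–740.

Hirsch, M.W., Pugh, C.C., and Shub, M. (1977). *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer.

Jing, G., Zhang, G., Lee, H.W.J., and Wang, L. (2018). Weak rigidity theory and its application to formation stabilization. arXiv:1804.02795.

Kaliman, S. and Kutzschebauch, F. (2008). Criteria for the density property of complex manifolds. *Inventiones Mathematicae*, 172, 71–87.

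Krick, L., Broucke, M.E., and Francis, B.A. (2009). Stabilization of infinitesimally rigid formations of multi-robot networks. *International Journal of Control*, 82, 423–439.

Laumond, J.-P. (1993). Controllability of a multibody mobile robot. *IEEE Trans. Robotics and Automation*, 9, 755–763.

Liu, W. (1997). An approximation algorithm for nonholonomic systems. *SIAM J. Control Optim.*, 35, 1328–1365.

Meerkov, S.M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automatic Control*, 25, 755–762.

Montgomery, R. and Zhitomirskii, M. (2001). Geometric approach to Goursat flags. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 18, 459–493.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18, 398–404.

Rahmani, A., Ji, M., Mesbahi, M., and Egerstedt, M. (2009). Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.*, 48, 162–186.

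Smale, S. (1970). The Ω-stability theorem. In *Global Analysis*, Proc. Sympos. Pure Math. 14, 289–297.

Suttner, R. and Sun, Z. (2018). Formation shape control based on distance measurements using Lie bracket approximations. *SIAM J. Control Optim.*, 56, 4405–4433.

Zhao, J., Wu, Y., and Garcia de Marina, H. (2026). Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.
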